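# Uncovering Causality in Multivariate Hawkes Processes without Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal structure of a multivariate Hawkes process is described by the matrix $G$ of its integrated kernels. Achab et al. showed that $G$ can be estimated consistently without a model for the kernels, provided that the process is stable, that the parameter lies in a given compact set, and that their cumulant equations have a unique solution. We construct a moment estimator that needs none of these assumptions. For arbitrary nonnegative integrable kernels, it converges almost surely and eventually returns the exact Granger causality graph. This holds for every stable network, every irreducible critical network, and every irreducible supercritical network satisfying a generic rank condition. We prove that no estimator can dispense with the rank condition. For almost every network, reducible or not, we determine which entries of $G$ can be learned from one path, and our estimator learns all of them.

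## 1 Introduction

Hawkes processes are used to infer who influences whom from the times at which events occur. In an epidemic or a viral cascade the activity need not be in equilibrium, and the observer rarely knows beforehand whether it is. We ask whether the influences can still be recovered.

Let $N=(N^1,\dots,N^d)$ be a counting process on $\mathbb R_+$, with natural filtration $(\mathcal F_t)$ and intensities
$$\lambda^i_t=\mu^i+\sum_{j=1}^d\int_{[0,t)}\phi^{ij}(t-s)\,dN^j_s .$$
Throughout, $\mu^i>0$ and the kernels $\Phi=[\phi^{ij}]$ are nonnegative and integrable. The target is
$$G=[g^{ij}],\qquad g^{ij}=\int_0^\infty\phi^{ij}(x)\,dx .$$
The entry $g^{ij}$ is the mean number of children of type $i$ of an event of type $j$ (Hawkes and Oakes, 1974), and the support of $G$ is the Granger causality graph (Eichler et al., 2017). The process is *stable*, *critical* or *supercritical* according as the spectral radius $\rho(G)$ is less than, equal to or greater than one.

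The NPHC estimator of Achab et al. (2018) matches integrated cumulants of orders two and three. Their Theorem 2.1 gives convergence in probability, for a suitable truncation window, under three assumptions: the cumulant equations identify $G$, the parameter lies in a compact set, and $\rho(G)<1$.

Stability is also assumed in the Wiener–Hopf method of Bacry and Muzy (2016), the autoregressive method of Eichler et al. (2017), and the Bayesian theory of Donnet et al. (2020). Duverger and Rousseau (2026) obtain efficient inference on $G$ for stable processes with smooth kernels of known bounded support. Jung and Lee (2026) prove generic local identification from cumulants for stable models with a latent signal, in dimensions two and three. The results we know for unstable processes concern one scalar. Delattre and Fournier (2016) and Liu (2019) estimate the density of a large random graph, and Sornette (2026) discusses estimating a univariate branching ratio from the growth rate.

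We estimate the whole matrix with one procedure that is not told the regime. Integrated cumulants diverge when $\rho(G)\ge1$, so NPHC must be replaced. We use weighted covariances of residuals to define a set of plausible kernels, and estimate $g^{ij}$ by the smallest integral in this set. No smoothness, boundedness or decay rate of the kernels is needed.

Several ideas are borrowed. Minimizing a functional over a confidence set goes back to Donoho (1988), and minimizing a norm under constraints on residual correlations is the principle of the Dantzig selector (Candès and Tao, 2007). The role of half the Malthusian parameter is classical for branching processes (Athreya, 1969). Rank conditions like ours govern the consistency of least squares in finite-dimensional explosive linear systems (Basak and Lee, 2008; Phillips and Magdalinos, 2013; Sarkar and Rakhlin, 2019). For non-existence of consistent estimators in other supercritical models, see Braunsteins et al. (2025).

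Section 2 presents the method and its guarantees. Section 3 contains the proofs, and Section 4 concludes.

## 2 The residual moment method

### 2.1 Branching structure and growth exponents

If $g^{ij}>0$, we call $j$ a *parent* of $i$ and $j\to i$ an *edge*. The *ancestors* of $i$ are $i$ itself and the nodes from which it can be reached. A set of nodes is *closed* if it contains the ancestors of its elements. A *class* is a strongly connected component.

Let $\tilde\Phi(z)=\int_0^\infty e^{-zx}\Phi(x)\,dx$, and let $\tilde\Phi_J$ be its principal submatrix on $J$. The *growth exponent* of node $i$ is
$$\alpha_i=\inf\{s>0:\ \rho(\tilde\Phi_J(s))<1\},\qquad J=\{\text{ancestors of }i\}.$$
Lemma 3.2 shows that $N^i_t=e^{\alpha_it+o(t)}$.

The network is **regular** if, for each positive value $\alpha$ among the $\alpha_i$ and $J=\{k:\alpha_k\le\alpha\}$,
$$\dim\ker\big(I-\tilde\Phi_J(z)\big)\le1\qquad\text{whenever }\operatorname{Re}z>\alpha/2 .$$
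Every network with $\rho(G)\le1$ or $d=1$ is regular. By Corollary 2.3, so is almost every network.

### 2.2 Weighted moments of the residuals

The process is observed on $[0,4T]$, where $T\ge2$ is an integer. Set
$$H=(\log T)^{1/3},\qquad \kappa=e^{H},\qquad h=1/\kappa,\qquad \varepsilon=e^{-H^2}.$$
Every power of $\log T$ is $o(\kappa)$, every power of $\kappa$ is $o(1/\varepsilon)$, and $1/\varepsilon=T^{o(1)}$.

The rows of $G$ are estimated separately. Fix $i$. Let $J$ be the smallest set containing $i$ such that $l\in J$ and $N^k_{4T}\le\kappa N^l_{4T}$ imply $k\in J$. Only these nodes are used for row $i$. With $\bar N=\sum_{k\in J}N^k$, define
$$\beta=\frac1T\Big\lceil\log\frac{\bar N_{4T}}{\bar N_{3T}}\Big\rceil,\qquad v_t=\beta\,\bar N_{4T}\,e^{-\beta(4T-t)},\qquad \langle X,Y\rangle=\frac1T\int_T^{2T}X_tY_t\,\frac{dt}{v_t}. \tag{1}$$
The function $v$ is a rough measure of the activity. Unless $0<\bar N_{3T}<\bar N_{4T}$, the row is estimated by zero. A process $X$ is *tame* if
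$$\sup_{T/2\le t\le3T}|X_t|/\sqrt{v_t}<\kappa .$$

A *filter* is a row vector $f=(f^k)_{k\in J}$ of right-continuous functions of locally bounded variation on $\mathbb R$. We write
$$f*dN_t=\int f(t-s)\,dN_s,\qquad \|f\|_0=\int|f(x)|\,dx+\int|df|(x).$$
An *instrument* is a process $Z_t=\zeta+f*dN_t$ with $f=0$ on $(-\infty,0)$ and $|\zeta|+\|f\|_0<\kappa$.

A *candidate* $\theta=(\nu,\pi)$ consists of a number $\nu\ge0$ and nonnegative kernels $\pi=(\pi^k)_{k\in J}$ on $\mathbb R_+$, with $\nu+\sum_k\|\pi^k\|_{L^1}<\kappa$. Its *residual* is
$$R^\theta_t=\Delta N^i_t-\int_t^{t+h}(\nu+\pi*dN_s)\,ds,\qquad \Delta N^k_t=N^k(t,t+h].$$
The loss $\mathcal L_T(\theta)$ is the larger of
$$\sup\big\{|\langle Z,R^\theta_{\cdot+u}\rangle|:\ 0\le u\le H,\ Z\text{ a tame instrument}\big\} \tag{2}$$
and
$$\sup\big\{\delta^{ik}\langle1,\Delta N^i\rangle-\langle\Delta N^k-Z,R^\theta\rangle:\ k\in J,\ Z\text{ an instrument},\ \Delta N^k-Z\text{ tame}\big\}. \tag{3}$$
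Expression (2) tests whether the residual is uncorrelated with the past. Expression (3) rules out spurious mass at lags too short for (2) to detect.

### 2.3 The estimator

> **Algorithm 1.** For each node $i$:
> 1. Compute $J$ and the weight (1).
> 2. Call a candidate $\theta$ *feasible* if $R^\theta$ is tame and $\mathcal L_T(\theta)<\varepsilon$.
> 3. Return $\widehat g^{ij}_T=\inf\{\|\pi^j\|_{L^1}:\theta\text{ feasible}\}$. Return $0$ if $j\notin J$ or if no candidate is feasible.

Step 3 is an infinite-dimensional convex problem, and we make no claim about its computational cost. The feasible set is relatively open in $\mathbb R_+\times(L^1_+)^J$, so the infimum can be restricted to a fixed countable set. The suprema (2) and (3) are suprema of Borel functions over Borel sets. Hence $\widehat G_T=[\widehat g_T^{ij}]$ is universally measurable.

### 2.4 Theoretical guarantee: strong consistency

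**Theorem 2.1 (Consistency without stability).** *For every regular network, whatever the value of $\rho(G)$, the following hold almost surely.*

1. *For all large $T$, $0\le\widehat G_T\le G$ entrywise.*
2. *$\widehat g^{ij}_T\to g^{ij}$ for every pair $(i,j)$ such that $\mathbb EN^i_t=O(\mathbb EN^j_t)$ as $t\to\infty$. This includes every edge lying on a directed cycle.*

*In particular, $\widehat G_T\to G$ almost surely, and $\widehat G_T$ eventually has the same support as $G$, in each of the following cases:*

- *$\rho(G)<1$;*
- *$\rho(G)=1$ and $G$ is irreducible;*
- *$\rho(G)>1$, $G$ is irreducible and the network is regular.*

Neither the growth comparison nor regularity can be deleted, whichever estimator is used.

**Theorem 2.2 (Limits of estimation).**

1. *Let $j\to i$ be an edge with $\alpha_j<\alpha_i$. There are arbitrarily small $L^1$ perturbations of $\phi^{ij}$ such that no estimator of $g^{ij}$ is consistent in probability under both the original and the perturbed network. If the former is regular, the latter can be taken regular.*
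2. *Let $d=3$, $\mu=\mathbf 1=(1,1,1)^\top$ and $\Phi(x)=Ge^{-x}$. Put $G_0=5I+\mathbf 1\mathbf 1^\top$, and $G_w=G_0-ww^\top$ for unit vectors $w\perp\mathbf 1$. All these matrices have positive entries, and each $G_w$ gives a regular network. An estimator that is consistent in probability at every $G_w$ is inconsistent at $G_0$.*

Together, the two theorems give a complete answer for almost every network.

**Corollary 2.3.** *Fix any $\mu$ and $\Phi$. For Lebesgue-almost every $s\in(0,\infty)^d$, the network with kernels $\operatorname{diag}(s)\Phi$ is regular, and every entry of $\widehat G_T$ is strongly consistent, except possibly on the edges covered by Theorem 2.2(1).*

**Remark.** As in the model definition of Achab et al., our process has no events before time $0$. Their proof uses the stationary version of a stable process. Theorem 2.1 also holds for that version if $\int x\Phi(x)\,dx<\infty$. Without this moment, a plug-in form of the Bacry–Muzy estimator is strongly consistent for it. Both facts are proved in Section 3.7.

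## 3 Technical details

### 3.1 Notations

The constants $c>0$ and $K<\infty$ may depend on the network and may change from line to line. We write $X\lesssim Y$ if, almost surely for all large $T$, $X\le(\log T)^KY$, uniformly in all other variables. We write $X\prec Y$ for the same statement with $\kappa^K$ in place of $(\log T)^K$. The unit row vectors are $e_k$, and $\delta$ is the Dirac mass at $0$. Let
$$M_t=N_t-\int_0^t\lambda_s\,ds,\qquad L_t=\mu t+M_t,\qquad U=\sum_{n\ge0}\Phi^{*n}=\delta I+\psi .$$
The measures $dN$, $dM$ and $dL$ vanish on negative times. Solving $dN=dL+(\Phi*dN)\,dt$ gives the usual representation (Bacry et al., 2013)
$$dN=U*dL,\qquad \mathbb E\lambda_t=U[0,t]\mu. \tag{4}$$

For a predictable $P$ with $|P|\le1$, Bernstein's inequality (van de Geer, 1995, Lemma 2.1, with optional stopping) states that
$$\mathbb P\Big(\exists t:\ \Big|\int_0^tP\,dM^k\Big|\ge x,\ \int_0^tP^2\lambda^k\,ds\le y\Big)\le2e^{-x^2/(2(x+y))}.$$
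By Markov's inequality, $\int_0^{5T}\lambda^k\le e^{KT}$ eventually. Take a union bound over dyadic $y\le e^{KT}$ and apply Borel–Cantelli. For any deterministic families of polynomially many such processes, we get, almost surely for large $T$,
$$\Big|\int_0^tP\,dM^k\Big|\le K\log T\,\Big(1+\int_0^tP^2\lambda^k\,ds\Big)^{1/2},\qquad t\le5T. \tag{5}$$
In particular, for integers $a\le t$, the quantities $1+N^k(a,t]$ and $1+\int_a^t\lambda^k$ agree up to powers of $\log T$, and $|M^k(a,t]|\lesssim(1+N^k(a,t])^{1/2}$.

Finally, there is $x_0$ such that, whenever $k$ is a parent of $l$,
$$\int_a^{t+x_0}\lambda^l_s\,ds\ge cN^k(a,t]. \tag{6}$$

### 3.2 Growth of the process

Restrict the network to a closed set with largest growth exponent $\alpha>0$. By the Riemann–Lebesgue lemma, $F(z)=(I-\tilde\Phi(z))^{-1}$ has finitely many poles in $\operatorname{Re}z\ge\alpha/4$. Its only pole in $\operatorname{Re}z\ge\alpha$ is $\alpha$. Indeed $\rho(\tilde\Phi(\alpha))=1$, and at any other point of this half-plane $|\tilde\phi^{kl}(z)|<\tilde\phi^{kl}(\alpha)$ for each nonzero kernel.

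Choose $\sigma\in(0,\alpha/2)$ so that no pole has real part in $[\sigma,\alpha/2)$. We use the following form of the Paley–Wiener theorem (Gripenberg et al., 1990, Chapter 7). If $\det(I-\tilde\Phi)$ does not vanish on $\operatorname{Re}z=\sigma$, then $\psi(x)$ is the sum of the residues of $e^{zx}F(z)$ in $\operatorname{Re}z>\sigma$ and of a function integrable against $e^{-\sigma x}$. Thus
$$\psi(x)=Ce^{xA}B+\psi_0(x)\quad(x>0),\qquad\int_0^\infty e^{-\sigma x}|\psi_0(x)|\,dx<\infty. \tag{7}$$
We take the realization $(A,B,C)$ minimal. Then the eigenvalues of $A$ are those poles, the columns of the matrices $A^nB$ span the whole space, and $C$ annihilates no eigenvector of $A$.

Write $A=A_1\oplus A_0$, where the eigenvalues of $A_1$ have real part greater than $\alpha/2$ and those of $A_0$ have real part $\alpha/2$. Split $B$ and $C$ accordingly. Since $\mathbb E\lambda_t\le e^{\alpha t+o(t)}$, the integral
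$$W=\int_0^\infty e^{-sA_1}B_1\,dL_s$$
converges almost surely and in $L^2$.

**Lemma 3.1.**

1. *If $\operatorname{Re}z>\alpha/2$ and $\gamma\ne0$ is a row vector, then $\int_0^\infty e^{-zs}\gamma\,dL_s\ne0$ almost surely.*
2. *If $f$ is a bounded scalar function with compact support in $\mathbb R_+$, then*
$$f*dN_t=C_1\Big(\int f(x)e^{-xA_1}dx\Big)e^{tA_1}W+\eta_t,\qquad\mathbb E|\eta_t|^2\le e^{\alpha t+o(t)} .$$
3. *If the network is regular, then almost surely the vectors $A_1^nW$, $n\ge0$, span the space on which $A_1$ acts.*

*Proof.* 1. The measure $dL=dN-(\Phi*dN)dt$ is additive over the clusters of the Poisson cluster representation. An immigrant of type $k$ at time $\tau$ contributes $e^{-z\tau}\xi_\tau$ to the integral. The marks $\xi_\tau$ are independent, and their law depends only on the type. Their mean is $\gamma^k$, because the descendants contribute a convergent $L^2$ martingale.

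The total contribution of the immigrants in $[0,a]$ is independent of the rest. Given their number and marks, their times are independent and uniform. Since $\tau\mapsto e^{-z\tau}$ is injective, this contribution has no atom unless all the marks vanish. The probability that they all vanish tends to $0$ as $a\to\infty$.

2. By (4), $\eta=r*dL$ with $r=f*(U-C_1e^{\cdot A_1}B_1)$, where the exponential is taken on the whole line. By (7), $r$ is locally bounded, $r(x)=O(x^Ke^{\alpha x/2})$ as $x\to+\infty$, and $r(x)=O(e^{(\alpha/2+c)x})$ as $x\to-\infty$. The martingale isometry gives the bound.

3. The rank condition passes to closed subsets, since a left null vector can be extended by zeros. By (7), $(I-\tilde\Phi(z))C(z-A)^{-1}B$ is analytic in $\operatorname{Re}z>\sigma$. This remains true with $A^nB$ in place of $B$, because $(z-A)^{-1}(A^n-z^n)$ is a polynomial. Hence $(I-\tilde\Phi(z))C(z-A)^{-1}$ is analytic there.

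It follows that $C$ maps $\ker(A-z_0)$ injectively into $\ker(I-\tilde\Phi(z_0))$. Each eigenvalue $z_0$ of $A_1$ therefore has only one left eigenvector $\gamma$, up to scale. Minimality gives $\gamma B_1\neq0$, so $\gamma W\ne0$ almost surely by part 1. If the $A_1^nW$ spanned a proper subspace, its annihilator would contain one of these finitely many eigenvectors. ∎

**Lemma 3.2.**

1. *If $\alpha_i>0$, there is an integer $p_i\ge0$ such that $n^{-p_i}e^{-\alpha_in}N^i(n-1,n]$ converges almost surely to a positive finite limit. Its expectation also has a positive finite limit.*
2. *If $\alpha_i=0$, there is a nondecreasing function $m_i\ge1$ with $m_i(2t)\le Km_i(t)$ and $\mathbb EN^i_t\asymp tm_i(t)$ as $t\to\infty$. For each fixed $c>0$, and uniformly over integers $0\le a<b\le4T$,*
$$N^i(a,a+1]\lesssim m_i(T),\qquad\text{and}\qquad Tm_i(T)\lesssim N^i(a,b]\ \text{ if }b-a\ge cT .$$

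*Proof.* 1. Restrict to the ancestors of $i$. Row $i$ of $F(s)=\sum_n\tilde\Phi(s)^n$ diverges as $s\downarrow\alpha=\alpha_i$. It therefore has a pole at $\alpha$, of some order $p+1$, with leading coefficient $\gamma\ge0$, $\gamma\ne0$. All other poles have smaller real part, so
$$(C_1e^{tA_1}W)^i=\frac{t^pe^{\alpha t}}{p!}\Big(\int_0^\infty e^{-\alpha s}\gamma\,dL_s+o(1)\Big) \tag{8}$$
almost surely and in mean. Apply Lemma 3.1(2) with $f=1_{[0,1)}$, and Borel–Cantelli at integer times. The integral in (8) is nonnegative because counts are, and it is nonzero by Lemma 3.1(1). Its mean is $\gamma\mu/\alpha>0$.

2. We use induction over classes. Let $S$ be the class of $i$, so that $\rho(G_S)\le1$. Put $U_S=\sum_n\Phi_S^{*n}$, and let $u(t)\ge1$ be the sum of the entries of $U_S[0,t]$.

After conjugation by a Perron vector, $U_S$ is the renewal measure of a possibly killed Markov renewal process. The Markov property at the first renewal after $s$ gives $|U_S(s,s+t]|\le Ku(t)$. Hence $u(2t)\le Ku(t)$, and $u(t)\le Kt$ for $t\ge1$. Irreducibility and the inequalities $U_S\ge\Phi_S^{*n}*U_S*\Phi_S^{*n'}$ then show that every entry of $U_S[0,t]$ is of order $u(t)$ for large $t$.

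Let $m^0$ be the maximum of $1$ and of the functions $m_l$ for the parents $l$ of $S$ outside $S$. Set $m_i=um^0$. We have
$$dN^S=U_S*(\iota_s\,ds+dM^S),\qquad\iota=\mu^S+\sum_{l\notin S}\phi^{Sl}*dN^l .$$
Taking expectations gives $\mathbb EN^i_t\asymp tm_i(t)$.

Let $X$ be the largest of the counts $N^k(a,a+1]$ with $k\in S$ and $a<4T$. The term $\iota$ contributes $\lesssim u(T)m^0(T)$ to each count. The martingale term has a bounded deterministic integrand whose suprema over successive unit intervals sum to at most $Ku(T)$. By (5),
$$X\lesssim u(T)m^0(T)+\big(u(T)(1+X)\big)^{1/2}.$$
This proves the upper bound.

For the lower bound, restart the equation at time $a$. Earlier events in $S$ only increase $\iota$. By induction, $\int_a^{(a+b)/2}|\iota|\gtrsim Tm^0(T)$. Thus $Y=\sum_{k\in S}N^k(a,b]$ satisfies
$$u(T)\,Tm^0(T)\lesssim Y+u(T)\sup_{a\le t\le b}|M^S(a,t]|\lesssim Y+u(T)(1+Y)^{1/2}.$$
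Consequently $1+Y\gtrsim\min\{Tm_i(T),(Tm^0(T))^2\}\gtrsim Tm_i(T)$, because $u(T)\le KT$. Apply this to the first half of $(a,b]$, and transfer the bound to node $i$ along a path in $S$, using (5) and (6). ∎

The lemma and (6) give
$$\mathbb EN^k_t=O(\mathbb EN^l_t)\quad\text{whenever }k\text{ is an ancestor of }l. \tag{9}$$

### 3.3 Empirical covariances

Fix a row $i$. By Lemma 3.2, each $N^k_{4T}$ agrees with its mean up to powers of $\log T$. By (9), the selected set $J$ is eventually closed. Moreover $\bar N_{4T}\le d\kappa^{d-1}N^i_{4T}$, so the largest growth exponent in $J$ is eventually $\alpha:=\alpha_i$. There are finitely many possible sets. We fix one, restrict the network to it, and argue along the values of $T$ for which it is selected.

If $\alpha=0$, let $\bar v_t=\max_{k\in J}m_k(T)$. If $\alpha>0$, let $\bar v_t=T^pe^{\alpha t}$, where $p=\max\{p_k:k\in J,\ \alpha_k=\alpha\}$. Lemma 3.2 gives $|\beta-\alpha|T=O(\log\log T)$ and $\bar v\lesssim v\lesssim\bar v$ on $[0,4T]$. Together with (5), it gives, for $0\le s\le t\le4T$ with $t-s\le1$,
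$$N^k(s,t]+\int_s^t\lambda^k\lesssim v_t,\qquad|M^k(s,t]|+|L^k(s,t]|\lesssim\sqrt{v_t}. \tag{10}$$
Since $\beta T$ is an integer, $v$ is a random constant times one of $O(\log T)$ deterministic functions, each comparable to $\bar v\ge1$ up to powers of $\log T$. A union bound therefore lets us treat $v$ as deterministic when applying (5).

Set $a_k=T^{-1}\int_T^{2T}dN^k_t/v_t\lesssim1$. Lemma 3.2 and the bound on $\bar N_{4T}$ also give
$$a_j\ge\kappa^{-K}\quad\text{eventually, if }j\in J\text{ and }\mathbb EN^i_t=O(\mathbb EN^j_t). \tag{11}$$

For filters $r,r'$, define
$$\|r\|=\int e^{-\alpha x/2}\big(|r(x)|\,dx+|dr|(x)\big),\qquad Q(r,r')=\sum_{k\in J}a_k\int r^k(x)r'^k(x)e^{-\beta x}\,dx .$$
On $[n,n+1)$ we have $r=r(n)1_{[n,n+1)}+\int_{(n,n+1)}1_{[y,n+1)}\,dr(y)$. So $r$ is a mixture of *elementary filters* $e_k1_{[y,y')}$ with $y'-y\le1$. The mass of the mixture, weighted by $e^{-\alpha y/2}$, is at most $K\|r\|$. By (10), if $r$ vanishes below $-\sqrt T$, then
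$$|r*dL_t|+|r*dM_t|\lesssim\|r\|\sqrt{v_t},\qquad0\le t\le3T. \tag{12}$$

**Lemma 3.3.** *The following bounds are uniform over filters $r'$ supported in $[-\sqrt T,\sqrt T]$.*

1. *Consider a deterministic family of polynomially many pairs $(P,x)$, where $x\in\mathbb R$ and $P$ is a right-continuous process with $P_t$ measurable for $\mathcal F_{t-x}$. For those pairs such that $|P_t|\prec\sqrt{v_t}$ on $[T,2T]$ and $r'=0$ on $[x,\infty)$,*
$$|\langle P,r'*dM\rangle|\prec T^{-1/2}\|r'\| .$$
2. *For all filters $r$ vanishing below $-\sqrt T$,*
$$|\langle r*dL,r'*dM\rangle-Q(r,r')|\prec T^{-1/2}\|r\|\,\|r'\| .$$
*The same holds with $r*dM$ in place of $r*dL$.*

*Proof.* By linearity, it suffices to treat elementary filters. We first reduce to finitely many. Let
$$\omega_t=\sup_{0\le y\le T^{-8}}\big(|L(t,t+y]|+|M(t,t+y]|\big).$$
Doob's inequality and Lemma 3.2 give $\mathbb E\int_{-1}^{4T}\omega_t^2\,dt/\bar v_t\le KT^{-7}$. By Borel–Cantelli, the integral is eventually at most $T^{-5}$. By Cauchy–Schwarz and (12), rounding all endpoints down to $T^{-8}\mathbb Z$ has a negligible effect. Lags greater than $2T$ contribute nothing, so polynomially many filters remain.

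1. Truncate $P_t$ at a deterministic level $\kappa^K\sqrt{\bar v_t}$, which leaves the processes under consideration unchanged. For $r'=e_l1_{[y,y')}$,
$$\langle P,r'*dM\rangle=\frac1T\int\Big(\int_{[s+y,s+y')\cap[T,2T]}P_t\,\frac{dt}{v_t}\Big)\,dM^l_s .$$
The inner integral is predictable because $y'\le x$, and its modulus is $\prec e^{-\alpha y/2}/\sqrt{v_s}$. Since $\int_0^{4T}\lambda^l/v\lesssim T$, the claim follows from (5).

2. Part 1 with constant $P$ handles the drift of $L$, so consider two increments of $M$. After splitting, their lag intervals are either disjoint or equal. If they are disjoint, apply part 1 with $P$ the earlier increment, multiplied by $e^{\alpha y/2}$, where $y$ is its lag.

Suppose both intervals are $[y,y')$, and put $E=(t-y',t-y]$. By the product formula, $M^k(E)M^l(E)$ equals $\delta^{kl}N^k(E)$ plus two stochastic integrals over $E$, with predictable integrands of size $\lesssim\sqrt{v_s}$. After integration against $dt/v_t$, these integrands have size $\lesssim e^{-\alpha y}/\sqrt{v_s}$. Truncation and (5) bound their contribution as before. Finally, by Fubini and (10),
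$$\Big|\frac1T\int_T^{2T}N^k(t-y',t-y]\,\frac{dt}{v_t}-a_k\int_y^{y'}e^{-\beta x}dx\Big|\lesssim e^{-\alpha y}\,\frac{1+|y|}T. \tag{13}$$
As $|y|\le\sqrt T+1$, this completes the proof. ∎

In an unstable network, $\|f*U\|$ is usually infinite, so Lemma 3.3 does not apply directly to $f*dN$. The next proposition shows that a bound on the observed size of $f*dN$ is enough.

**Proposition 3.4.** *Assume that the network is regular. Let $X=\zeta+f*dN$, where $f$ vanishes below $-H-1$, $|\zeta|+\|f\|_0\prec1$, and $|X_t|\prec\sqrt{v_t}$ on $[T/2,5T/2]$. Let $r$ vanish outside $[-H-1,1)$, with $\|r\|_0\prec1$. Then, uniformly in $X$ and $r$,*
$$|\langle X,r*dM\rangle-Q(f*U,r)|\prec T^{-1/(8d+6)} .$$
*In particular, the difference is $o(\varepsilon)$.*

*Proof when $\alpha=0$.* Let $\delta_1$ be the Dirac mass at $1$. We first show that
$$(\delta-\delta_1)^{*(2d+1)}*U\ \text{ has finite total variation.} \tag{14}$$
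For any probability density $\varphi$, we have $\|(\delta-\delta_1)*\varphi^{*n}\|_{L^1}=O(n^{-1/2})$. Indeed, $\varphi*\varphi$ is bounded below on some interval, so a higher convolution power dominates a positive multiple of $(\delta+\delta_1)*1_{[a,a+1]}$ for some $a$. Outside an exponentially small mass, this component occurs at least $cn$ times in $\varphi^{*n}$. A symmetric binomial law with $cn$ trials is within $O(n^{-1/2})$ of its unit shift in total variation.

An entry of $\Phi^{*n}$ is a sum over paths, and every path uses some edge at least $n/d^2$ times. Divide these occurrences into $2d+1$ groups of nearly equal size, and apply one difference to each. Since $\rho(G_J)\le1$,
$$\|(\delta-\delta_1)^{*(2d+1)}*\Phi^{*n}\|_{L^1}\le Kn^{-d-1/2}|G_J^n|\le Kn^{-3/2}.$$
This proves (14).

Let $\ell=\lfloor T^{1/(4d+3)}\rfloor$, let $q$ be the uniform probability on $\{\ell+1,\dots,2\ell\}$, and put $q^\sharp=(\delta-q)^{*(2d+1)}$. Then
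$$X=q^\sharp*X+q*X',\qquad X'=\sum_{n=0}^{2d}(\delta-q)^{*n}*X .$$
The first term is $(q^\sharp*f*U)*dL$. The measure $\delta-q$ is the convolution of $\delta-\delta_1$ with a measure of mass at most $2\ell$. By (14), $\|q^\sharp*f*U\|\prec\ell^{2d+1}$. This filter equals $f*U$ on the support of $r$, because $\ell>H+2$. Lemma 3.3(2) gives
$$|\langle q^\sharp*X,r*dM\rangle-Q(f*U,r)|\prec\ell^{2d+1}T^{-1/2}.$$

For the second term, $|X'_t|\prec\sqrt{v_t}$ on $[T-2\ell,2T]$. A change of variables shows that $\langle q*X',r*dM\rangle$ differs from $\langle X',\bar r*dM\rangle$ by $\prec\ell/T$, where
$$\bar r(x)=\frac1\ell\sum_{b=\ell+1}^{2\ell}e^{-\beta b}r(x+b).$$
We have $\|\bar r\|\prec1$ and $\sup|\bar r|\prec1/\ell$. By Lemma 3.3(2), $\langle\bar r*dM,\bar r*dM\rangle\prec1/\ell$. By Cauchy–Schwarz, the second term is $\prec\ell^{-1/2}$. Both errors have the announced order.

*Proof when $\alpha>0$.* Put $\gamma=\int f(y)Ce^{(1-y)A}dy$, so that $|\gamma|\prec1$. Define $r_1$ by
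$$(f*U)(x)=\gamma e^{(x-1)A}B\,1_{x\ge1}+r_1(x).$$
For $x<1$, $r_1=f*U$, which involves $U$ only on $[0,H+2]$, where its mass is $\prec1$. For $x\ge1$, (7) gives
$$r_1(x)=f(x)+(f*\psi_0)(x)-\int_{y>x}f(y)Ce^{(x-y)A}B\,dy .$$
Since $e^{xA}$ is integrable on $(-\infty,0)$, it follows that $\|r_1\|\prec1$. With $Y_t=\int_0^te^{(t-s)A}B\,dL_s$, we have
$$X_t=\zeta+r_1*dL_t+\gamma Y_{t-1}.$$
By Lemma 3.3, the first two terms contribute $Q(r_1,r)=Q(f*U,r)$, with error $\prec T^{-1/2}$. By (12) and the bound on $X$, we also have $|\gamma Y_t|\prec\sqrt{v_t}$ on $[T/2,5T/2-1]$.

Split $\gamma Y=\gamma_1Y^1+\gamma_0Y^0$ according to $A=A_1\oplus A_0$. By (5) and Lemma 3.2, $\sup_{n\le s\le n+1}|L(n,s]|\le n^Ke^{\alpha n/2}$ for all large $n$. Integration by parts on unit intervals gives
$$|Y^0_t|+|Y^1_t-e^{tA_1}W|\le T^Ke^{\alpha t/2},\qquad0\le t\le3T. \tag{15}$$
Hence $|\gamma_1e^{tA_1}W|\le T^Ke^{\alpha t/2}$ on $[t_1,t_1+1]$, where $t_1=5T/2-2$.

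By Lemma 3.1(3), $w\mapsto\sup_{0\le x\le1}|we^{xA_1}W|$ is almost surely a norm on row vectors, and it does not depend on $T$. Therefore $|\gamma_1e^{t_1A_1}|\le T^Ke^{\alpha t_1/2}$. Multiplying by $e^{-(t_1-t)A_1}$ gives
$$|\gamma_1e^{tA_1}|\le e^{-cT}e^{\alpha t/2},\qquad0\le t\le2T .$$
In particular $|\gamma_1|\le e^{-cT}$. With (15), this shows that $\gamma_1Y^1_t/\sqrt{v_t}$ is exponentially small on $[0,2T]$.

It follows that $|\gamma_0Y^0_{t-1}|\prec\sqrt{v_t}$ on $[T,2T]$. By (15), we may round $\gamma_0$ to a deterministic grid of polynomial size while changing this process by at most $T^{-1}\sqrt{v_t}$. Lemma 3.3(1) with $x=1$, applied to real and imaginary parts, bounds its contribution by $\prec T^{-1/2}$. ∎

### 3.4 Proof of Theorem 2.1

**The true parameter is feasible.** For $\theta=(\mu^i,\phi^{i\cdot})$, the residual is $M^i(t,t+h]=(e_i1_{[-h,0)})*dM_t$. It is tame by (10).

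If $Z=\zeta+f*dN$ is a tame instrument, then $f*U$ vanishes on negative lags, while the filter of $R^\theta_{\cdot+u}$ vanishes on nonnegative lags. Thus $Q=0$, and Proposition 3.4 shows that (2) is $o(\varepsilon)$.

If $\Delta N^k-Z=\zeta+f*dN$ is tame, then $(f*U)^i(x)=U^{ki}[0,x+h]\ge\delta^{ik}$ on $[-h,0)$. Hence
$$Q(f*U,e_i1_{[-h,0)})\ge\delta^{ik}a_i\int_{-h}^0e^{-\beta x}dx .$$
By Proposition 3.4 and (13), expression (3) is at most $o(\varepsilon)$. The true parameter is therefore eventually feasible, which proves part 1.

**Reduction of part 2.** By part 1 we may assume $g^{ij}>0$, so that $j\in J$. It suffices to prove that $\|\pi^j\|_{L^1}\ge g^{ij}-o(1)$ uniformly over feasible candidates. All remainders below are uniform in this sense.

If $l$ is a parent of $k$, integrate $\lambda^k\ge\phi^{kl}*dN^l$ against $dt/v_t$ on $[T,2T]$. By (5) and (10), this gives $a_l\le Ka_k+\kappa^KT^{-1/2}$. Let $k$ now be $j$ or a child of $j$ in $J$. By (11),
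$$a_k\ge\kappa^{-K},\qquad a_l\le Ka_k\ \text{ for every ancestor }l\text{ of }k. \tag{16}$$

For a feasible $\theta=(\nu,\pi)$, put
$$D=(\phi^{i\cdot}-\pi)*U=\psi^{i\cdot}-\pi*U,\qquad\Pi^l(y)=\int_0^y(\pi*U)^l(x)\,dx\ge0 .$$
We have $R^\theta=-\nu h+f*dN$, where
$$f=1_{[-h,0)}*(e_i\delta-\pi),\qquad f*U=1_{[-h,0)}*(e_i\delta+D).$$
Since $R^\theta$ is tame and $\|f\|_0\le3(1+\kappa)$, Proposition 3.4 applies to $X=R^\theta_{\cdot+u}$ for $0\le u\le H$.

**Positive lags.** The process $M^k(t-h,t]$ is an instrument, with filter $1_{[0,h)}*(e_k\delta-\phi^{k\cdot})$ and constant $-\mu^kh$. It is tame by (10). Feasibility and Proposition 3.4 give
$$a_k\Big|\int_0^he^{-\beta x}\int_{u+x}^{u+x+h}D^k(y)\,dy\,dx\Big|\le2\varepsilon,\qquad0\le u\le H .$$
Let $\chi$ be the probability density on $[0,2h]$ proportional to $y\mapsto\int_0^he^{-\beta x}1_{x<y\le x+h}\,dx$. For a function $\varphi$, write $\overline\varphi(u)=\int\varphi(u+y)\chi(y)\,dy$. By (16),
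$$\sup_{0\le u\le H}|\overline{D^k}(u)|\prec\varepsilon. \tag{17}$$

**Short lags.** Let $r(x)=U^{k\cdot}[0,x+h]\,1_{[-h,0)}(x)$ and $Z=\Delta N^k-r*dM$. Up to a bounded constant, $Z$ is obtained from $dN$ by the filter
$$e_k1_{[-h,0)}-r*(\delta I-\Phi).$$
This filter has bounded norm $\|\cdot\|_0$. It vanishes on negative lags, because there $r=(e_k1_{[-h,0)})*U$. So $Z$ is an instrument, and $\Delta N^k-Z=r*dM$ is tame by (12).

Constraint (3), Proposition 3.4 and (13) give
$$\sum_la_l\int_0^he^{\beta(h-y)}\big(U^{il}[0,y]-\Pi^l(y)\big)U^{kl}[0,y]\,dy\ \ge\ \delta^{ik}a_i\int_0^he^{\beta(h-y)}dy-2\varepsilon .$$
All the $\Pi^l$ are nonnegative and $U^{kk}[0,y]\ge1$. Therefore
$$a_k\int_0^h\Pi^k(y)\,dy\le2\sum_la_l\int_0^h\big(U^{il}[0,y]\,U^{kl}[0,y]-\delta^{il}\delta^{kl}\big)dy+2\varepsilon .$$
Only ancestors $l$ of $k$ contribute to the sum. Each integral is $o(h)$, since $\psi$ is locally integrable. By (16) and monotonicity, $\Pi^k(h/2)=o(1)$.

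We have $\chi\le K/h$ everywhere and $\chi\ge c/h$ on $[h/2,3h/2]$. Using (17) at $u=0$ and $u=h$, and the positivity of $\pi*U$, we get
$$\Pi^k(5h/2)-\Pi^k(h/2)\le K\int_0^{3h}\psi^{ik}+o(1)=o(1).$$
Thus $\int_0^{2h}|D^k|=o(1)$. Together with (17), this yields
$$\int_{-\infty}^H|\overline{D^k}(u)|\,du=o(1). \tag{18}$$

**Deconvolution.** Since $U*(\delta I-\Phi)=\delta I$,
$$\phi^{ij}-\pi^j=D^j-\sum_{k\in J}D^k*\phi^{kj}.$$
Only $j$ and its children appear. The kernels are integrable and supported in $\mathbb R_+$, so (18) gives $\int_{-\infty}^H|\overline{\phi^{ij}}-\overline{\pi^j}|=o(1)$. Hence
$$\|\pi^j\|_{L^1}\ge\int_{-\infty}^H\overline{\pi^j}\ge\int_0^H\phi^{ij}-o(1)=g^{ij}-o(1).$$
This proves the convergence in part 2.

An edge on a cycle satisfies the growth comparison by (9). If $G$ is irreducible, all pairs satisfy it for the same reason. If $\rho(G)<1$, all the means are of order $t$ by (4). Exact recovery of the support follows by combining parts 1 and 2. ∎

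### 3.5 Proof of Theorem 2.2

**Part 1.** We use the Kabanov–Liptser–Shiryaev criterion (Jacod and Shiryaev, 2003, Section IV.4). Let $\mathbb P,\mathbb P'$ be the laws of nonexplosive point processes with positive intensities $\lambda,\lambda'$, viewed as functionals of the path. If
$$\sum_k\int_0^\infty\Big(\sqrt{\lambda^k_t}-\sqrt{\lambda'^k_t}\Big)^2dt<\infty\qquad\mathbb P\text{-almost surely},$$
then $\mathbb P\ll\mathbb P'$ on the whole trajectory. In that case, convergence in probability under $\mathbb P'$ implies convergence to the same limit under $\mathbb P$.

Choose a bounded set $E$ of positive measure on which $\phi^{ij}\ge c$. We add to $\phi^{ij}$ a small bounded real function $f$, vanishing outside $E$, with $\int f\ne0$. If $\alpha_j>0$, we also require $\int f(x)e^{-xA_1}dx=0$, where $A_1$ is associated with the ancestors of $j$. This is possible: the entries of $e^{-xA_1}$ are analytic and vanish at infinity, so no linear combination of their real and imaginary parts equals $1$ on $E$.

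Only $\lambda^i$ changes, by $b_t=f*dN^j_t$. We have $\mathbb Eb_t^2\le e^{\alpha_jt+o(t)}$. This follows from Lemma 3.1(2) if $\alpha_j>0$, and from (4) and the isometry if $\alpha_j=0$.

Node $i$ has a parent $k$ with $\alpha_k=\alpha_i$. For some bounded set $E'$ of positive measure, $\lambda^i\ge c\,1_{E'}*dN^k$. Fix $\alpha'$ with $(\alpha_i+\alpha_j)/2<\alpha'<\alpha_i$. By Lemma 3.1(2) and (8), almost surely for large $t$, either $\lambda^i_t\ge e^{\alpha't}$ or $|\eta_t|\ge e^{\alpha't}$, where $\mathbb E|\eta_t|^2\le e^{\alpha_it+o(t)}$. For such $t$,
$$\Big(\sqrt{\lambda^i_t}-\sqrt{\lambda^i_t+b_t}\Big)^2\le\min\Big(\frac{b_t^2}{\lambda^i_t},|b_t|\Big)\le e^{-\alpha't}\big(b_t^2+|b_t||\eta_t|\big).$$
The right side has integrable expectation, so $\mathbb P\ll\mathbb P'$. The two values of $g^{ij}$ differ, and no estimator can converge to both.

Since $i$ and $j$ lie in different classes, a small perturbation changes neither the growth exponents nor the determinants $\det(I-\tilde\Phi_J)$. Regularity involves finitely many zeros of these determinants, and rank is lower semicontinuous. So regularity is preserved.

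**Part 2.** The matrix $G_w$ has the simple eigenvalues $8,5,4$, so its network is regular. Let $\mathbb P_0$ and $\mathbb P_w$ be the laws, and let $\mathbb Q=\int\mathbb P_w\,dw$, where $dw$ is the uniform probability on the unit circle of $\mathbf 1^\perp$. We show that the likelihood ratio of $\mathbb Q$ to $\mathbb P_0$ stays bounded away from zero under $\mathbb P_0$.

Work under $\mathbb P_0$. Put $V_t=\int_{[0,t]}e^{-(t-s)}dN_s$, let $y$ be its orthogonal projection on $\mathbf 1^\perp$, and let $m=1+\frac83\mathbf 1^\top V$. We omit left limits from the notation. Then $\lambda^k=m+5y^k\asymp m$, and $dy-4y\,dt$ is the projection of $dM$.

By (4), $\mathbb E\lambda_t\asymp e^{7t}$. Hence $e^{-4t}y_t$ is an $L^2$-bounded martingale. With Lemma 3.2, this gives almost surely $m_t\asymp e^{7t}$ and $|y_t|=O(e^{4t})$. Therefore
$$\int_0^\infty\Big(\frac{1+|y|}{m}+\frac{|y|^2+|y|^3}{m^2}+\frac{|y|^4}{m^3}\Big)dt<\infty. \tag{19}$$
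It follows that stochastic integrals against $dM$ with predictable integrands $O(1/m+|y|^2/m^2)$ converge almost surely. Those discarded below are polynomials in $w$ with coefficients of this type. Accordingly, $O(1)$ denotes a quantity that is almost surely bounded uniformly in $t$ and $w$.

Let $x=w^\top y$. The intensities under $\mathbb P_w$ are $\lambda^k-w^kx\ge\lambda^k/2$, and $\sum_kw^k=0$. The likelihood ratio $Z_t(w)$ on $\mathcal F_t$ thus satisfies
$$\log Z_t(w)=\sum_k\int_0^t\log\Big(1-\frac{w^kx}{\lambda^k}\Big)dN^k .$$
Expand the logarithm to second order and write $dN^k=dM^k+\lambda^kds$. The drift of the first-order term vanishes. By (19), the cubic remainder and the error made by replacing $\lambda^k$ with $m$ are both $O(1)$. This gives
$$\log Z_t(w)=-\int_0^t\frac xm\,w^\top dM-\frac12\int_0^t\frac{x^2}m\,ds+O(1). \tag{20}$$

Between jumps, $x^2/m$ has derivative $-x^2/m-x^2/m^2$. At a jump of $N^k$ it changes by
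$$\frac{(x+w^k)^2}{m+8/3}-\frac{x^2}m=\frac{2xw^k+(w^k)^2}m-\frac{8x^2}{3m^2}+O\Big(\frac{1+|y|}{m^2}+\frac{|y|^2}{m^3}\Big).$$
Use $w^\top\lambda=5x$, $\sum_k\lambda^k=3m$, $\sum_k(w^k)^2\lambda^k=m+O(|y|)$ and (19). We obtain
$$\frac{x_t^2}{m_t}=t+\int_0^t\frac{x^2}m\,ds+2\int_0^t\frac xm\,w^\top dM+O(1).$$
Comparison with (20) yields
$$\log Z_t(w)=\frac t2-\frac{(w^\top y_t)^2}{2m_t}+O(1).$$
The set of $w$ with $|w^\top y_t|\le\sqrt{m_t}$ has measure at least $c\min(1,\sqrt{m_t}/|y_t|)$, which is at least a positive random multiple of $e^{-t/2}$. Hence $Z_*=\inf_t\int Z_t(w)\,dw>0$ almost surely.

For every $a>0$ and every event $\mathcal A\in\mathcal F_t$, we therefore have
$$\mathbb P_0(\mathcal A)\le\mathbb P_0(Z_*<a)+\mathbb Q(\mathcal A)/a .$$
Let $\mathcal A_t$ be the event that the estimator at time $t$ is within $1/2$ of $G_0$ in operator norm. Each $G_w$ is at distance $1$ from $G_0$. Consistency at every $G_w$ gives $\mathbb Q(\mathcal A_t)\to0$ by dominated convergence. Letting $t\to\infty$ and then $a\downarrow0$, we get $\mathbb P_0(\mathcal A_t)\to0$. ∎

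### 3.6 Proof of Corollary 2.3

Fix a set $J$ of $n\ge2$ nodes. Let $\mathcal V$ be the analytic set of points $(x,z)\in\mathbb C^n\times\{\operatorname{Re}z>0\}$ at which $\operatorname{diag}(x)-\tilde\Phi_J(z)$ has corank at least two.

For fixed $z$, the determinant of this matrix is a nonzero polynomial in $x$ of degree at most one in each variable. It is therefore square-free, and its common zeros with its gradient form a set of dimension at most $n-2$. This set contains the fibre of $\mathcal V$ over $z$. Hence $\dim\mathcal V\le n-1$.

The projection of $\mathcal V$ to $\mathbb C^n$ thus lies in countably many complex submanifolds of dimension less than $n$, and so meets $\mathbb R^n$ in a null set. Taking $x_k=1/s_k$ proves regularity for almost every $s$.

Scaling all rows of a class by a common factor scales its spectral radius. If the class is supercritical in isolation, this also changes its own growth exponent strictly monotonically. By Fubini, for almost every $s$, no class is critical and the supercritical classes, taken in isolation, have distinct exponents. Each such exponent is a simple zero of the determinant for its class, since the Perron root of $\tilde\Phi_S$ is simple and has negative derivative on the real axis.

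Consequently $\mathbb EN^i_t\asymp e^{\alpha_it}$ if $\alpha_i>0$, and $\mathbb EN^i_t\asymp t$ if $\alpha_i=0$. Every edge with $\alpha_j=\alpha_i$ is then covered by Theorem 2.1(2), and every zero entry by Theorem 2.1(1). The remaining entries are the edges with $\alpha_j<\alpha_i$. ∎

### 3.7 The stationary version

Let $\rho(G)<1$. Given its history before time $0$, the stationary process has the additional baseline $b_t=\int_{-\infty}^0\Phi(t-s)\,dN_s$. If $\int x\Phi(x)dx<\infty$, then $b$ is almost surely integrable. Since $(\sqrt{\lambda+b}-\sqrt\lambda)^2\le b$, the criterion of Section 3.5 shows that the stationary law on $\mathbb R_+$ is absolutely continuous with respect to ours. The almost sure conclusions of Theorem 2.1 carry over.

For general integrable kernels, let $\Lambda$ be the diagonal matrix of mean intensities. The covariance measure is
$$\Lambda\delta+\Gamma=U*\Lambda\check U^\top,$$
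where $\Gamma\in L^1(\mathbb R)$ and $\check U$ is the reflection of $U$. Hence $\Phi$ solves the equation $\Phi\Lambda+\Phi*\Gamma=\Gamma$ on $\mathbb R_+$ (Bacry and Muzy, 2016).

The operator on the left is invertible on $L^1(\mathbb R_+)$. It is the composition of $f\mapsto(f*U)\Lambda$ and $f\mapsto1_{\mathbb R_+}(f*\check U^\top)$, and each factor is inverted using $\delta I-\Phi$.

Estimate $\Lambda$ by empirical rates. Estimate $\Gamma$ by the usual centred histogram of time differences between distinct events, with bins of width $h$ covering $[-H,H]$. The reduced cumulant measures of orders up to four are finite (Jovanović et al., 2015). So each bin height has mean square error $T^{-1+o(1)}$ about the average of $\Gamma$ on that bin, and there are $T^{o(1)}$ bins.

If the estimates are updated at dyadic values of $T$, Borel–Cantelli shows that they converge almost surely, in $L^1$ for $\Gamma$. The estimated operator then converges in operator norm. The solution of the estimated equation therefore converges to $\Phi$ in $L^1$, and its integral converges to $G$. ∎

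## 4 Conclusion

Stability is not needed to learn the causal structure of a Hawkes process with unknown kernels. One moment estimator recovers $G$ almost surely for all stable networks and all regular irreducible ones, with no identifiability or compactness assumption. For almost every network, it can fail only on edges from an exponentially slower node to a faster one, and the weights of those edges cannot be estimated consistently by any method.

Two questions remain open. We give no rate of convergence. We also prove only the bound $\widehat g^{ij}_T\le g^{ij}$ for the nongeneric edges along which the growth exponents agree but the ratio of mean counts is unbounded, such as an edge from a Poisson node into a critical class.
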